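\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\title{\LARGE \bf
A short proof of the finite-sample error bound for identification of switched linear systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This work gives a short proof of the finite-sample error bound of Shi, Mazhar and De Schutter for the least-squares (LS) estimation of a switched linear system with known switching. The proof averages the exponential of one quadratic form over a product of two balls, which yields the invertibility of the data matrix and the spectral-norm error bound at once. It needs no covering argument, no self-normalized tail bound and no concentration inequality for random matrices. The original statement requires one correction: the Gramian must be averaged over the visits to a mode, instead of being evaluated at the last visit. An example shows that the statement is false as printed. The corrected bound is obtained with the original constants, under a weaker sample-size condition and with half the failure probability.
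\end{abstract}

\section{INTRODUCTION}
Finite-sample error bounds tell how much data is needed to identify a dynamical system to a given accuracy. For linear systems observed along one trajectory, such bounds are established in \cite{simchowitz,sarkar}. The authors of \cite{shi} carry the bound of \cite{sarkar} over to switched linear systems with a measured, deterministic switching signal. Their main error bound \cite[Theorem 3.1]{shi}, on which their study of switching strategies is built, is the subject of this work.

The standard proofs of such bounds follow \cite{lai} in splitting the error into a self-normalized martingale and the smallest eigenvalue of the data matrix. The argument of \cite{sarkar}, to which \cite{shi} refers for the proof, combines the self-normalized inequality of \cite{abbasi} with a covering of the sphere, applies the outcome twice, and also uses the concentration of the sample covariance of the noise. The eigenvalue step has since been simplified by one-sided exponential inequalities, in \cite{note} for Gaussian noise and in \cite{tutorial} for sub-Gaussian noise. These proofs still require the self-normalized inequality and a covering argument for each of the two factors. The same splitting underlies the recent tutorial \cite{sattar}, while \cite{zhou} obtains sharper rates from a second-order decomposition. The short analysis in \cite{information} avoids the eigenvalue step; however, it assumes Gaussian noise and bounds an expected weighted Frobenius error by a mutual information, which is then controlled for finite model classes.

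In this work the error is not split. A singular data matrix and a large estimation error both force one quadratic form to take a large value. The exponential of this form has expectation at most one at each point of a product of two balls, and a change of variables bounds the maximum of the form in terms of averages.

The ingredients have precedents. Subtracting a quadratic term from the noise term is the offset idea of \cite{liang}, and our treatment of that term is a scalar version of the decoupling in \cite[Section 3.1]{tutorial}. Shrinking a convex set towards a point and comparing volumes is the device of \cite{blum}. It is also an instance of the PAC-Bayesian method, which has been applied to smallest eigenvalues in \cite{oliveira,mourtada} and to bilinear forms in \cite{catoni}. Closest in technique is \cite{bernstein}, where uniform distributions on nested ellipsoids give a self-normalized inequality for scalar noise. The contributions of this work are the following:
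\begin{itemize}
\item One averaging step is shown to replace both halves of the standard analysis. The resulting proof uses no cited result.
\item The Gramian in \cite[Theorem 3.1]{shi} is corrected, and a counterexample shows that a correction is necessary.
\end{itemize}

\subsection*{Notation}
We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The pseudoinverse of $M$ is $M^\dagger$. Inequalities between symmetric matrices refer to the positive semi-definite order.

\section{Problem formulation}
As in \cite{shi}, the data is generated by
\begin{equation}\label{eq:system}
x_{t+1}=A_{w_t}x_t+e_t,\qquad x_0=0,
\end{equation}
with states $x_t\in\mathbb{R}^n$ and a deterministic switching signal $w_t\in[s]$. The noise is white and sub-Gaussian with variance proxy $1$ and identity covariance. That is, the $e_t$ are independent and centered, and for all $z\in\mathbb{R}^n$,
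\begin{equation}\label{eq:noise}
\mathbb{E}\exp(z^\top e_t)\leqslant\exp(\|z\|^2/2),\qquad \mathbb{E}(e_te_t^\top)=I.
\end{equation}
The Gramian $\Gamma_t\triangleq\mathbb{E}(x_tx_t^\top)$ obeys $\Gamma_{t+1}=A_{w_t}\Gamma_tA_{w_t}^\top+I$ with $\Gamma_0=0$, so $\Gamma_t\geqslant I$ for $t\geqslant1$.

Given $\{(x_t,w_t)\}_{t=1}^N$, fix a mode $i$ for which $\mathcal{T}_i\triangleq\{t\in[N-1]:w_t=i\}$ is non-empty, and let $N_i\triangleq\max\mathcal{T}_i$. With
$$
X_i\triangleq\sum_{t\in\mathcal{T}_i}x_tx_t^\top,\qquad S_i\triangleq\sum_{t\in\mathcal{T}_i}e_tx_t^\top,
$$
the LS estimator is $\hat A_i=\big(\sum_{t\in\mathcal{T}_i}x_{t+1}x_t^\top\big)X_i^\dagger$. If $X_i$ is invertible, then $\hat A_i-A_i=S_iX_i^{-1}$.

The statement in \cite[Theorem 3.1]{shi} is the following, with $G=\Gamma_{N_i}$. Let $n\geqslant2$ and $\delta\in(0,1/4)$. If $|\mathcal{T}_i|\geqslant K(n+\ln(2/\delta))$ for an unspecified constant $K$, and
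\begin{equation}\label{eq:size}
|\mathcal{T}_i|\geqslant64n\ln\big(\mathrm{tr}(G-I)+1\big)+128n\ln\frac5\delta,
\end{equation}
then with probability at least $1-4\delta$,
\begin{equation}\label{eq:target}
\|\hat A_i-A_i\|\leqslant\sqrt{\frac{32n}{|\mathcal{T}_i|}\Big[\frac12\ln\big(4\,\mathrm{tr}(G)+1\big)+\ln\frac5\delta\Big]}.
\end{equation}

The role of $G$ is to bound the size of $X_i$. To make this explicit, we define
\begin{equation}\label{eq:gamma}
\gamma_i\triangleq\frac{\mathbb{E}\,\mathrm{tr}(X_i)}{n|\mathcal{T}_i|}=\frac1{n|\mathcal{T}_i|}\sum_{t\in\mathcal{T}_i}\mathrm{tr}(\Gamma_t)\geqslant1.
\end{equation}
Without switching, $\Gamma_t$ is non-decreasing, and hence $\mathrm{tr}(\Gamma_{N_i})\geqslant n\gamma_i$. With switching this inequality can fail, and Section~\ref{sec:example} shows that the statement with $G=\Gamma_{N_i}$ can then fail too. Our goal is therefore to prove the statement for every $G$ with $\mathrm{tr}(G)\geqslant n\gamma_i$.

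\section{Error bound}
In the proofs of this section we drop the index $i$ from $\mathcal{T}_i$, $X_i$, $S_i$ and $\gamma_i$, and write $m=|\mathcal{T}_i|$. The analysis concerns the following random quadratic form in $(u,v)\in\mathbb{R}^{2n}$:
\begin{equation}\label{eq:Q}
Q(u,v)\triangleq\frac13\big(u^\top Sv-v^\top Xv\big)+\frac m8\|v\|^2.
\end{equation}
We first bound it at a fixed point.

\begin{lem}\label{lem:point}
If $\|u\|\leqslant1$ and $\|v\|^2\leqslant1/3$, then $\mathbb{E}\exp Q(u,v)\leqslant1$.
\end{lem}
\begin{proof}
Let $p_t=v^\top x_t$, $\xi_t=v^\top e_{t-1}$ and $a_t=v^\top A_{w_{t-1}}x_{t-1}$. Since $p_t=a_t+\xi_t$, we have
\begin{align}
3Q(u,v)={}&\sum_{t\in\mathcal{T}}\Big(p_tu^\top e_t-\frac{p_t^2}2\Big)+\sum_{t\in\mathcal{T}}\Big(-a_t\xi_t-\frac{a_t^2}2\Big)\nonumber\\
&+\sum_{t\in\mathcal{T}}\Big(\frac38\|v\|^2-\frac{\xi_t^2}2\Big).\label{eq:three}
\end{align}
By the convexity of $\exp$, it suffices to show that the exponential of each of the three sums has expectation at most $1$.

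For the first two sums this follows from \eqref{eq:noise} by integrating out the noise vectors from the last to the first. Indeed, $p_t$ depends only on the noise before $e_t$, $a_t$ depends only on the noise before $e_{t-1}$, and $\|u\|,\|v\|\leqslant1$.

The third sum has independent terms. By \eqref{eq:noise}, $\mathbb{E}\xi_t^2=\|v\|^2$ and
$$
1+\frac{\theta^2}2\|v\|^2+\frac{\theta^4}{24}\mathbb{E}\xi_t^4\leqslant\mathbb{E}\cosh(\theta\xi_t)\leqslant\exp\frac{\theta^2\|v\|^2}2,
$$
so letting $\theta\to0$ gives $\mathbb{E}\xi_t^4\leqslant3\|v\|^4$. As $\exp(-y)\leqslant1-y+y^2/2$ for $y\geqslant0$, and $\|v\|^2\leqslant1/3$, we obtain
\begin{align*}
\mathbb{E}\exp(-\xi_t^2/2)&\leqslant1-\tfrac12\|v\|^2+\tfrac38\|v\|^4\\
&\leqslant1-\tfrac38\|v\|^2\leqslant\exp\big(-\tfrac38\|v\|^2\big),
\end{align*}
as required.
\end{proof}

The next lemma is deterministic and bounds all the values of a quadratic form by two averages.

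\begin{lem}\label{lem:average}
Let $\mathcal{B}=-\mathcal{B}\subset\mathbb{R}^d$ be a compact convex set of positive volume, and let $\langle\cdot\rangle$ denote the uniform average over $z\in\mathcal{B}$. For any quadratic form $q$, any $z_0\in\mathcal{B}$ and any $r\in(0,1)$,
$$
(1-r)^2q(z_0)+r^2\langle q\rangle\leqslant\ln\langle\exp q\rangle+d\ln(1/r).
$$
\end{lem}
\begin{proof}
The map $\phi(z)=(1-r)z_0+rz$ sends $\mathcal{B}$ into itself and has Jacobian $r^d$. Together with Jensen's inequality, this gives
$$
\langle\exp q\rangle\geqslant r^d\langle\exp(q\circ\phi)\rangle\geqslant r^d\exp\langle q\circ\phi\rangle.
$$
Finally, $\langle q\circ\phi\rangle=(1-r)^2q(z_0)+r^2\langle q\rangle$, because the cross term is odd in $z$.
\end{proof}

Combining the two lemmas gives the error bound.

\begin{thm}\label{thm:main}
Let $n\geqslant1$, $\delta\in(0,1/4)$ and
$$
L\triangleq n\ln\frac{16\gamma_i}\delta+\ln\frac1\delta.
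$$
If $|\mathcal{T}_i|\geqslant48L$, then with probability at least $1-2\delta$, the matrix $X_i$ is invertible and
$$
\|\hat A_i-A_i\|<4\sqrt{L/|\mathcal{T}_i|}.
$$
\end{thm}
\begin{proof}
Let $\varepsilon=4\sqrt{L/m}$, so that $\varepsilon^2\leqslant1/3$, and take averages over
$$
\mathcal{B}=\{(u,v):\|u\|\leqslant1,\ \|v\|\leqslant\varepsilon\}.
$$
Lemma~\ref{lem:point} and Fubini's theorem give $\mathbb{E}\langle\exp Q\rangle\leqslant1$. By Markov's inequality and \eqref{eq:gamma}, with probability at least $1-2\delta$ we have both
\begin{equation}\label{eq:event}
\langle\exp Q\rangle\leqslant1/\delta\quad\text{and}\quad\mathrm{tr}(X)\leqslant mn\gamma/\delta.
\end{equation}
Assume \eqref{eq:event}. By symmetry, $\langle u^\top Sv\rangle=0$ and $\langle vv^\top\rangle\leqslant(\varepsilon^2/n)I$, and thus
$$
\langle Q\rangle\geqslant-\frac{\varepsilon^2\,\mathrm{tr}(X)}{3n}\geqslant-\frac{16\gamma}\delta\cdot\frac L3.
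$$
Lemma~\ref{lem:average} with $d=2n$ and $r^2=\delta/(16\gamma)$ now yields $(1-r)^2Q-L/3\leqslant L$ on $\mathcal{B}$. Since $r<1/8$, we have $(1-r)^2>2/3$, and therefore
\begin{equation}\label{eq:max}
Q<2L\quad\text{on }\mathcal{B}.
\end{equation}

Suppose that the conclusion of the theorem fails. Then some $(u,v)\in\mathcal{B}$ satisfies
$$
Xv=S^\top u,\qquad\|v\|=\varepsilon.
$$
Indeed, if $X$ is singular, take $u=0$ and $v\in\ker X$ of norm $\varepsilon$. Otherwise $\|X^{-1}S^\top\|=\|\hat A_i-A_i\|\geqslant\varepsilon$, so $v=X^{-1}S^\top u$ has norm $\varepsilon$ for some $u$ in the unit ball. At such a point $u^\top Sv=v^\top Xv$, and hence $Q(u,v)=m\varepsilon^2/8=2L$, which contradicts \eqref{eq:max}.
\end{proof}

It remains to compare the constants with those of \cite{shi}.

\begin{coro}\label{coro:source}
Let $n\geqslant1$, $\delta\in(0,1/4)$, and let $G$ be any $n\times n$ matrix with $\mathrm{tr}(G)\geqslant n\gamma_i$. If \eqref{eq:size} holds, then \eqref{eq:target} holds with probability at least $1-2\delta$.
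\end{coro}
\begin{proof}
We have $L\leqslant n\ln\gamma+2n\ln(5/\delta)$. Moreover, $\gamma\geqslant1$ implies
$$
\gamma\leqslant n(\gamma-1)+1\leqslant\mathrm{tr}(G-I)+1\leqslant4\,\mathrm{tr}(G)+1.
$$
Thus the right-hand sides of \eqref{eq:size} and \eqref{eq:target} are at least $64L$ and $4\sqrt{L/m}$, respectively, and Theorem~\ref{thm:main} applies.
\end{proof}

Neither stability nor the condition involving $K$ is needed. The first inequality in the above proof also holds with $\ln(5/\delta^{1/2+1/n})$ in place of $\ln(5/\delta)$, which gives the corresponding form of \cite[Corollary 3.1]{shi}. Three choices of $G$ are of interest:
\begin{itemize}
\item The average $G=|\mathcal{T}_i|^{-1}\sum_{t\in\mathcal{T}_i}\Gamma_t$ is always allowed.
\item The choice $G=\Gamma_{N_i}$, i.e., the statement as printed, is allowed whenever $\mathrm{tr}(\Gamma_{N_i})$ is at least the average of $\mathrm{tr}(\Gamma_t)$ over $\mathcal{T}_i$.
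\item If $\|\Gamma_t\|\leqslant b(t)$ for a non-decreasing function $b$, then $G=b(N_i)I$ is allowed. The error bounds for arbitrary switching and for a minimum dwell time \cite[Corollaries 4.2 and 4.3]{shi} are deduced from Gramian bounds of this type, so the correction does not affect them.
\end{itemize}

\begin{rem}
The equality of the variance and the variance proxy only affects constants. With identity covariance and variance proxy $\sigma^2\geqslant1$, integrating the sub-Gaussian tail gives $\mathbb{E}\xi_t^4\leqslant16\sigma^4\|v\|^4$. Lemma~\ref{lem:point} then holds for $\|u\|\leqslant1/\sigma$ and $\|v\|\leqslant1/(4\sigma^2)$. With $\|u\|\leqslant1/\sigma$ in the definition of $\mathcal{B}$, the same proof gives the error bound $4\sigma\sqrt{L/|\mathcal{T}_i|}$ for $|\mathcal{T}_i|\geqslant256\sigma^4L$. \hfill$\blacksquare$
\end{rem}

\section{The Gramian at the last visit}\label{sec:example}
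This section is not needed for the above proof. It shows that $G=\Gamma_{N_i}$ cannot be used in general, even for the stable switched systems considered in \cite{shi}. The LS estimator is known to be inconsistent for an explosive multiple of the identity \cite{phillips}, \cite[Section 5]{sarkar}. We combine such a mode with a second one that resets the Gramian just before the last visit.

Let $n=2$, $A_1=0$, $A_2=2I$, and let the noise be standard Gaussian. For $k\geqslant3$, consider the switching signal of period $h=2k+4$ which, on $0\leqslant t<h$, equals $2$ for $t\in[k]\cup\{k+2\}$ and equals $1$ otherwise. The noise-free state vanishes after any visit to mode $1$, so the nominal system is globally asymptotically stable. Each period has four switches and more stable than unstable steps. Hence the signal belongs to the average dwell time class of \cite[Definition 5.1]{shi}, with the parameters $C=1$, $\lambda_1=1/8$, $\lambda_2=2$, $\lambda=\lambda^\star=1/2$ and $N_0=4$ in the notation used there.

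Take $N=k+3$. Then $\mathcal{T}_2=[k]\cup\{k+2\}$ and $\Gamma_{N_2}=\Gamma_{k+2}=I$. For $\delta=1/8$, any fixed $K$ and all large $k$, the statement with $G=\Gamma_{N_2}$ asserts that
$$
\|\hat A_2-A_2\|\leqslant8\sqrt{\ln(120)/(k+1)}
$$
with probability at least $1/2$. The next result contradicts this.

\begin{prop}
For the above system, the probability that $\|\hat A_2-A_2\|>1/2$ tends to $1$ as $k\to\infty$.
\end{prop}
\begin{proof}
Write $X=X_2$. For $t\in[k-1]$ we have $e_t=x_{t+1}-2x_t$, and thus $e_te_t^\top\leqslant2x_{t+1}x_{t+1}^\top+8x_tx_t^\top$. Summing gives $\sum_{t=1}^{k-1}e_te_t^\top\leqslant10X$. Therefore $X$ is almost surely invertible, and $\|X^{-1}\|\to0$ in probability by the law of large numbers.

Since the LS residuals are orthogonal to the regressors,
\begin{align*}
\hat A_2X\hat A_2^\top&\leqslant\sum_{t\in\mathcal{T}_2}x_{t+1}x_{t+1}^\top\\
&\leqslant X+x_{k+1}x_{k+1}^\top+x_{k+3}x_{k+3}^\top.
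\end{align*}
Let $\|y\|_*\triangleq(y^\top X^{-1}y)^{1/2}$. Taking determinants and applying the rank-one update formula twice gives
\begin{equation}\label{eq:det}
\det(\hat A_2)^2\leqslant\big(1+\|x_{k+1}\|_*^2\big)\big(1+\|x_{k+3}\|_*^2\big).
\end{equation}
From $x_kx_k^\top\leqslant X$ we get $\|x_k\|_*\leqslant1$, so $\|x_{k+1}\|_*\leqslant2+\|e_k\|_*$. The distributions of $e_k$ and $x_{k+3}=2e_{k+1}+e_{k+2}$ do not depend on $k$, so $\|e_k\|_*$ and $\|x_{k+3}\|_*$ tend to $0$ in probability. The right-hand side of \eqref{eq:det} is thus at most $5$ plus a term that tends to $0$ in probability. On the other hand, if $\|\hat A_2-2I\|\leqslant1/2$, then both singular values of $\hat A_2$ are at least $3/2$, and $\det(\hat A_2)^2\geqslant81/16>5$.
\end{proof}

\section{CONCLUSIONS}
The finite-sample LS error bound for switched linear systems has been derived from a scalar exponential inequality, a change of variables, and the inequalities of Jensen and Markov. All constants are explicit, and persistent excitation requires no separate analysis. The bound holds with the Gramian averaged over the visits to the mode, and it can fail with the Gramian at the last visit. Non-decreasing upper bounds on the Gramian can be inserted into it as before.

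\begin{thebibliography}{99}

\bibitem{simchowitz}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Conference on Learning Theory}, 2018, pp. 439--473.

\bibitem{sarkar}
T.~Sarkar and A.~Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{International Conference on Machine Learning}, 2019, pp. 5610--5618; arXiv:1812.01251.

\bibitem{shi}
S.~Shi, O.~Mazhar, and B.~De~Schutter, ``Finite-sample analysis of identification of switched linear systems with arbitrary or restricted switching,'' arXiv:2203.09862, 2022.

\bibitem{lai}
T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{The Annals of Statistics}, vol.~10, no.~1, pp. 154--166, 1982.

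\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2011, pp. 2312--2320.

\bibitem{note}
I.~Ziemann, ``A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes,'' arXiv:2212.09508, 2022.

\bibitem{tutorial}
I.~Ziemann, A.~Tsiamis, B.~Lee, Y.~Jedra, N.~Matni, and G.~J. Pappas, ``A tutorial on the non-asymptotic theory of system identification,'' in \emph{IEEE Conference on Decision and Control}, 2023, pp. 8921--8939; arXiv:2309.03873.

\bibitem{sattar}
Y.~Sattar, Y.~Jedra, R.~Str\"asser, F.~Allg\"ower, M.~Fazel, and S.~Dean, ``Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems,'' arXiv:2609.22338, 2026.

\bibitem{zhou}
Y.~Zhou and S.~Tu, ``CLT-optimal parameter error bounds for linear system identification,'' arXiv:2604.21270, 2026.

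\bibitem{information}
I.~Ziemann, ``A short information-theoretic analysis of linear auto-regressive learning,'' arXiv:2409.06437, 2024.

\bibitem{liang}
T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Conference on Learning Theory}, 2015.

\bibitem{blum}
A.~Blum and A.~Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol.~35, pp. 193--205, 1999.

\bibitem{oliveira}
R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' \emph{Probability Theory and Related Fields}, vol.~166, pp. 1175--1194, 2016.

\bibitem{mourtada}
J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{The Annals of Statistics}, vol.~50, no.~4, pp. 2157--2178, 2022.

\bibitem{catoni}
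O.~Catoni and I.~Giulini, ``Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression,'' arXiv:1712.02747, 2017.

\bibitem{bernstein}
I.~Ziemann, ``A vector Bernstein inequality for self-normalized martingales,'' arXiv:2412.20949, 2024.

\bibitem{phillips}
P.~C.~B. Phillips and T.~Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol.~29, no.~4, pp. 808--837, 2013.

\end{thebibliography}

\end{document}
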